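# Bregman primal–dual method with $O(\epsilon^{-1/3})$ complexity for the centering problem in sparse semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Vandenberghe solve the centering problem of a trace-normalized sparse semidefinite program by a Bregman primal–dual method with line search, and prove an $O(1/k)$ ergodic rate. Known acceleration techniques give $O(1/k^2)$. We show that the logarithmic barrier admits a faster rate. For strictly feasible problems, we give a line search method whose error after $T$ operations is $O(1/T^3)$, without averaging, once $T$ exceeds an explicit threshold. An operation is an exact evaluation of the constraint mapping, its adjoint, the Bregman proximal operator, or a product with the inverse Hessian of the barrier. The bound and the threshold have no explicit dependence on the dimensions or on the conditioning of the constraints. If the constraint matrices are positive semidefinite, the rate is $O(1/T^4)$, with a constant determined by their sum. We also show that the $O(1/T^3)$ bound is optimal, up to an absolute constant, among dimension-free bounds for deterministic methods that access the constraints through the mapping and its adjoint.

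## 1 Introduction

A Bregman distance is usually chosen to make the iterations of a proximal method inexpensive. In sparse semidefinite programming, the distance generated by the logarithmic barrier serves this purpose, because it replaces eigenvalue decompositions with sparse Cholesky factorizations [11]. This paper shows that the same distance can also be used to improve the rate of convergence.

Let $\mathbf S^n_E$ be the space of symmetric $n\times n$ matrices with a chordal sparsity pattern $E$, and let $\Pi_E$ be the projection on this space. The cone $K=\Pi_E(\mathbf S^n_+)$ has the barrier
$$\phi(X)=\sup\{\log\det S-\mathbf{tr}(XS)\mid S\in\mathbf S^n_E,\ S\succ0\}.$$
We study the centering problem in the form used by Jiang and Vandenberghe [11],
$$\begin{array}{ll}\text{minimize}& f(X)=\mathbf{tr}(CX)+\mu\phi(X)\\ \text{subject to}&\mathcal A(X)=b,\quad \mathbf{tr}(NX)=1.\end{array}\tag{1}$$
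Here $\mu>0$, $\mathcal A(X)=(\mathbf{tr}(A_1X),\ldots,\mathbf{tr}(A_mX))$, all matrices are in $\mathbf S^n_E$, and $N\succ0$. We assume that some $X\in\mathbf{int}\,K$ is feasible. Then (1) has a solution $X^\star$, and $\mathcal A(X)=b$ has an optimal multiplier $z^\star$. The size of the constraint mapping is measured by
$$\|\mathcal A\|=\max_{\|z\|_2=1}\|N^{-1/2}\mathcal A^*(z)N^{-1/2}\|_2.\tag{2}$$
As in [11], the error at a point $X\in\mathbf{int}\,K$ with $\mathbf{tr}(NX)=1$ is measured by an exact penalty function,
$$\mathrm{err}_\gamma(X)=f(X)+\gamma\|\mathcal A(X)-b\|_2-f(X^\star),\qquad\gamma>\|z^\star\|_2.\tag{3}$$
The main theorem of [11] gives an $O(1/k)$ bound on (3) at an average of the first $k$ iterates.

**Contributions** We count *operations*: evaluations of $\mathcal A$, $\mathcal A^*$, or the Bregman proximal operator, and products with the inverse Hessian of the barrier. Products of the last kind already occur inside the proximal step of [11]. All computations are assumed exact.

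Suppose $\|z^\star\|_2\le R$ and let $M=2+\|\mathcal A\|R/\mu$. With the initialization of Section 3.3.4, our method returns after $T$ operations a point $\bar X$ that satisfies
$$\mathrm{err}_{2R}(\bar X)=O\!\left(\frac{\|\mathcal A\|^2R^2}{\mu T^3}\right),\tag{4}$$
provided $T$ exceeds an absolute constant times $(M\log M)^{2/3}$. The count includes all inner iterations and rejected steps. The line search uses neither $\|\mathcal A\|$ nor $R$, and only a fixed number of $m$-vectors and sparse matrices are stored. If $A_i\succeq0$ and $\sum_iA_i\preceq\Lambda N$, the same method satisfies (4) with $T^4$ in place of $T^3$ and with $\Lambda$ in place of $\|\mathcal A\|$ throughout. This case includes the maximum cut and graph partitioning problems in [11].

We also prove a lower bound that matches (4) for deterministic methods that access the constraint mapping only through $\mathcal A$ and $\mathcal A^*$. For large $M$, the dimension-free complexity of reaching an error $\epsilon\le\mu/\log^2M$ in this model is therefore
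$$\Theta\big((\|\mathcal A\|^2R^2/(\mu\epsilon))^{1/3}\big).$$
For all $\epsilon\le\mu$, the two bounds differ by at most a factor $O(\log^{2/3}M)$.

**Related work** The theorem in [11], like the results of Chambolle and Pock [4] on which it builds, allows any closed convex objective. In that generality $O(1/k)$ is optimal [19], so an improvement must use more structure. The objective of (1) is strongly convex relative to $\phi$. For such objectives, accelerated Bregman primal–dual methods attain $O(1/k^2)$; see Darbon and Langlois [6] and, for a version with line search, Chambolle and Contreras [3]. This rate is optimal for general strongly convex objectives [19]. Recent linear rates for primal–dual methods in semidefinite programming [7, 10] are of a different kind, since their constants depend on regularity properties of the instance.

We get past $O(1/k^2)$ by using the decay of the eigenvalues of the Schur complement matrix. The effect of such decay on Krylov methods is classical [2]. For Hessians of bounded trace, Liu et al. [14] obtain the complexity exponent $1/3$ for quadratic functions, and $\tilde O(\epsilon^{-3/7})$ for convex functions with Lipschitz Hessian. Karmarkar, O'Carroll, and Sidford [12, 13] use a related Frobenius norm bound for matrix games on simplices, and reach $\tilde O(\epsilon^{-2/3})$ matrix–vector products. Their combination of adaptive proximal steps with regions of stable curvature is the closest precedent for our analysis.

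The components of the algorithm also have precedents. The relative error condition is of the type introduced by Solodov and Svaiter [20]. Newton steps were combined with such conditions in [16], in the self-concordant setting. The explicit prediction follows Chen and Teboulle [5], and the update of the step size ratio is the one used in [3, 15]. The new results are the global operation count for (1) and the matching lower bound.

**Outline** Section 2 derives the required properties of the barrier. Section 3 presents the method and its analysis. Section 4 proves the lower bound.

## 2 Barrier kernel for the sparse PSD matrix cone

### 2.1 Bregman distance

Let $\phi$ be a standard self-concordant function whose domain $Q\subset\mathbf R^p$ is open, convex, and bounded. Define
$$d(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y),\qquad\|h\|_x=(h^T\nabla^2\phi(x)h)^{1/2},$$
and let $\|\cdot\|_x^*$ be the dual norm.

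We use the following facts from [18, §5.1]. The Hessian of $\phi$ is positive definite. The conjugate $\phi^*$ is self-concordant on $\mathbf R^p$, and $\nabla\phi^*=(\nabla\phi)^{-1}$. If $\rho=\|h\|_x$ and $x+h\in Q$, then
$$d(x+h,x)\ge\rho-\log(1+\rho)\ge\frac{\rho^2}{2(1+\rho)}.\tag{5}$$
If $\rho<1$, then $x+h\in Q$ and $(1-\rho)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x+h)\preceq(1-\rho)^{-2}\nabla^2\phi(x)$. Integration gives
$$d(x+h,x)\le\frac{\rho^2}2+\frac{\rho^3}{3(1-\rho)},\qquad\|\nabla\phi(x+h)-\nabla\phi(x)-\nabla^2\phi(x)h\|_x^*\le\frac{\rho^2}{1-\rho}.\tag{6}$$

### 2.2 Centering problem

The barrier in (1), restricted to $Q=\{X\in\mathbf{int}\,K\mid\mathbf{tr}(NX)=1\}$, is a function of this type. We identify the hyperplane $\mathbf{tr}(NX)=1$ with $\mathbf R^p$. In these coordinates the remaining constraints have the form $Ax=b$, after a shift of $b$.

For $X\in Q$, let $S$ be the positive definite matrix in $\mathbf S^n_E$ with $\Pi_E(S^{-1})=X$, and put $Z=S^{-1}$. On $\mathbf S^n_E$, the gradient of $\phi$ at $X$ is $-S$, and the inverse Hessian is $\mathcal H[Y]=\Pi_E(ZYZ)$. Given a Cholesky factorization of $S$, one can evaluate $\mathcal H[Y]$ at a cost comparable to that of the factorization, without forming $Z$ [1]. The inverse Hessian of the restricted barrier is
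$$Y\mapsto\mathcal H[Y]-\frac{\mathbf{tr}(N\mathcal H[Y])}{\mathbf{tr}(N\mathcal H[N])}\,\mathcal H[N].\tag{7}$$

The proximal step in [11, §§2.4–2.5] solves a scalar equation by Newton's method, with a Cholesky factorization and an evaluation of $\mathcal H[N]$ in each step. It returns the new point $X_+$ and the factored matrix $S_+$. These also give $d(X_+,X)=\log\det S_+-\log\det S+\mathbf{tr}(SX_+)-n$.

### 2.3 Eigenvalues of the Schur complement

Let $G(x)=A\nabla^2\phi(x)^{-1}A^T$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$. Our analysis rests on the condition
$$\lambda_j(G(x))\le\Lambda^2j^{-q}\quad\text{for all }x\in Q,\ j=1,\ldots,m,\tag{8}$$
where $\Lambda>0$ and $1\le q\le2$. The case $j=1$ gives $A^TA\preceq\Lambda^2\nabla^2\phi(x)$, and hence
$$\|A(x-y)\|_2^2\le2\Lambda^2d(x,y)\quad\text{for all }x,y\in Q.\tag{9}$$
The usual analysis of primal–dual methods uses only an inequality of the form (9). For the barrier, (8) holds with no further assumption.

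**Eigenvalue decay** Every problem (1) satisfies (8) with $q=1$ and any positive $\Lambda\ge\|\mathcal A\|$. If $A_i\succeq0$ for all $i$ and $\sum_iA_i\preceq\Lambda N$, it satisfies (8) with $q=2$.

*Proof.* The operator (7) is bounded above by $\mathcal H$, so $G_{ii}\le\mathbf{tr}(A_iZA_iZ)$. Since $N\in\mathbf S^n_E$, we have $\mathbf{tr}(NZ)=\mathbf{tr}(NX)=1$. Take an eigenvalue decomposition $N^{1/2}ZN^{1/2}=\sum_s\zeta_sv_sv_s^T$, where $\zeta_s>0$ and $\sum_s\zeta_s=1$. With $\tilde A_i=N^{-1/2}A_iN^{-1/2}$,
$$\mathbf{tr}\,G\le\sum_{s,t}\zeta_s\zeta_t\sum_i(v_s^T\tilde A_iv_t)^2=\sum_{s,t}\zeta_s\zeta_t\max_{\|z\|_2=1}\Big(v_s^T\big(\textstyle\sum_iz_i\tilde A_i\big)v_t\Big)^2\le\|\mathcal A\|^2.$$
The first claim follows from $j\lambda_j(G)\le\mathbf{tr}\,G$.

If $A_i\succeq0$, then $G_{ii}\le(\mathbf{tr}(A_iZ))^2$. Since $(G^{1/2})_{ii}\le\sqrt{G_{ii}}$,
$$j\sqrt{\lambda_j(G)}\le\mathbf{tr}(G^{1/2})\le\sum_i\mathbf{tr}(A_iZ)\le\Lambda\,\mathbf{tr}(NZ)=\Lambda.\qquad\square$$

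In the maximum cut relaxation, $A_i=e_ie_i^T$ and $N=I/n$, so $q=2$ holds with $\Lambda=\|\mathcal A\|=n$. In the sparse graph partitioning formulation of [11, §4.2], the $A_i$ are also positive semidefinite, and $N$ is a multiple of their sum.

## 3 Bregman primal–dual method

We now use vector notation and consider
$$\text{minimize}\quad f(x)=c^Tx+\mu\phi(x)\qquad\text{subject to}\quad Ax=b.\tag{10}$$
Throughout this section, $\mu>0$, $\phi$ is as in Section 2.1, the constraint is satisfied at some point of $Q$, and (8) holds. An *operation* is a product with $A$, $A^T$, or $\nabla^2\phi(x)^{-1}$, or a proximal evaluation together with the distance between its output and its input.

### 3.1 Duality theory

Let $L(x,z)=f(x)+z^T(Ax-b)$. Problem (10) has a unique solution $x^\star\in Q$, and we fix a multiplier $z^\star$ with $\nabla f(x^\star)+A^Tz^\star=0$. Then $L(x^\star,z)=f(x^\star)$ for all $z$, and $L(x,z^\star)=f(x^\star)+\mu d(x,x^\star)$ for all $x\in Q$. The error (3) therefore satisfies
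$$\mathrm{err}_\gamma(x)=\max_{\|z\|_2\le\gamma}L(x,z)-f(x^\star)\ \ge\ \mu d(x,x^\star)+(\gamma-\|z^\star\|_2)\|Ax-b\|_2.\tag{11}$$

### 3.2 Algorithm

Choose $x_0\in Q$, $z_0\in\mathbf R^m$, and $\beta_0>0$, and set $\theta_{-1}=1$. In iteration $k$, a parameter $\theta\in(0,1]$ determines the step sizes $\tau=\theta/\mu$ and $\sigma=\beta_k\tau$. Given a prediction $(\bar x,\bar z)$, the update is
$$\begin{aligned}x_{k+1}&=\operatorname*{argmin}_x\big(f(x)+\bar z^TAx+\tau^{-1}d(x,x_k)\big),\\ z_{k+1}&=z_k+\sigma(A\bar x-b),\\ \beta_{k+1}&=(1+\theta)\beta_k.\end{aligned}\tag{12}$$
Distances from the current iterate are measured by
$$V_k(x,z)=\beta_kd(x,x_k)+\tfrac12\|z-z_k\|_2^2.$$
Within an iteration we abbreviate
$$H=\nabla^2\phi(x_k),\quad g=\nabla f(x_k)+A^Tz_k,\quad r=Ax_k-b,\quad h=\bar x-x_k,\quad w=\bar z-z_k.$$
The optimality condition for $x_{k+1}$ is
$$(1+\theta)\big(\nabla\phi(x_{k+1})-\nabla\phi(x_k)\big)=-\tau(g+A^Tw).\tag{13}$$

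Two predictions are available.

- *Explicit prediction.* Take $\bar z=z_k+\sigma r$ and $\bar x=x_{k+1}$. This prediction is accepted if
$$\|\bar z-z_{k+1}\|_2^2\le V_k(\bar x,\bar z).\tag{14}$$

- *Krylov prediction.* Find $h$ and $w$ with
$$(1+\theta)Hh=-\tau(g+A^Tw),\qquad w=\sigma(r+Ah)+e,\qquad\|e\|_2\le\tfrac12\|w\|_2.\tag{15}$$
After elimination of $h$, the vector $e$ is the residual in the equation
$$\Big(I+\frac{\sigma\tau}{1+\theta}G(x_k)\Big)w=\sigma\Big(r-\frac{\tau}{1+\theta}AH^{-1}g\Big).\tag{16}$$
We apply the conjugate residual method to (16), starting at $w=0$, and stop as soon as $\|e\|_2\le\|w\|_2/2$. Each step takes three operations. The prediction is accepted if $\|h\|_{x_k}\le1/8$.

The line search starts at $\theta=\min\{1,2\theta_{k-1}\}$. It tries the explicit prediction and, if that is rejected, the Krylov prediction. If both are rejected, it halves $\theta$ and repeats. The accepted quantities are denoted by $\theta_k$, $\tau_k$, $\sigma_k$, $\bar x_{k+1}$, $\bar z_{k+1}$.

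We call an iteration *reduced* if $\theta$ is halved at least once. Every $\theta_k$ is a power of two. The iteration does not use $\Lambda$ or $q$.

### 3.3 Convergence analysis

The main result is the rate (27). We first bound the error in terms of $\beta_k$, and then bound the number of operations needed to make $\beta_k$ large. We use the notation
$$a=\frac1{2+q}\in[\tfrac14,\tfrac13],\qquad B_k=\frac{\beta_k\Lambda^2}{\mu^2},\qquad\ell_0=\max\{0,\log(1/B_0)\},$$
$$V^\star=V_0(x^\star,z^\star),\qquad M=2+\frac{\Lambda\sqrt{V^\star}}{\mu},\qquad\Gamma=2V^\star+(\gamma+\|z^\star\|_2)^2.$$
Note that $\sigma\tau\Lambda^2=B_k\theta^2$. The symbol $\lesssim$ denotes an inequality up to an absolute constant factor.

#### 3.3.1 Algorithm parameters

**Step sizes** The explicit prediction is accepted whenever $B_k\theta^2\le1/2$. Consequently the line search terminates, and
$$\theta_k\ge\min\{1,(8B_k)^{-1/2}\}.\tag{17}$$
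In particular, $\beta_k\to\infty$.

*Proof.* For the explicit prediction, (9) gives
$$\|\bar z-z_{k+1}\|_2^2=\sigma^2\|A(\bar x-x_k)\|_2^2\le2B_k\theta^2\,\beta_kd(\bar x,x_k).$$
This proves the first claim. In a reduced iteration the value $2\theta_k$ was rejected, so $4B_k\theta_k^2>1/2$. In any other iteration $\theta_k\ge\theta_{k-1}$. Since $B_k$ increases, (17) follows by induction. If $\beta_k$ were bounded, $\theta_k$ would be bounded away from zero, contradicting (12). $\square$

**Krylov steps** The number of conjugate residual steps needed for (15) is at most
$$3\big\lceil(B_k\theta^2)^a\big\rceil.\tag{18}$$

*Proof.* Let $\Omega$ be the matrix in (16), with eigenvalues $\omega_1\ge\cdots\ge\omega_m\ge1$, and let $\hat w$ be the exact solution. After $t$ steps, $\|e\|_2$ is the minimum of $\|P(\Omega)\Omega\hat w\|_2$ over the polynomials $P$ of degree at most $t$ with $P(0)=1$.

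Put $j=\lceil(B_k\theta^2)^a\rceil\ge1$. If $m\le j$, the method finds $\hat w$ within $j$ steps. Otherwise, (8) gives $\omega_{j+1}\le1+B_k\theta^2j^{-q}\le1+j^2$. Define a polynomial $U$ of degree $j$ and a polynomial $P$ of degree $3j$ by
$$U(\omega_{j+1}\sin^2\alpha)=\frac{\sin((2j+1)\alpha)}{(2j+1)\sin\alpha},\qquad P(\lambda)=U(\lambda)^2\prod_{i=1}^j\Big(1-\frac\lambda{\omega_i}\Big).$$
Then $P(0)=1$, and $P$ vanishes at $\omega_1,\ldots,\omega_j$. On $[0,\omega_{j+1}]$,
$$\lambda|P(\lambda)|\le\lambda U(\lambda)^2\le\frac{1+j^2}{(2j+1)^2}\le\frac13.$$
After $3j$ steps we therefore have $\|e\|_2\le\|\hat w\|_2/3$. Since $\Omega\succeq I$, this implies $\|w\|_2\ge\|\hat w\|_2-\|e\|_2\ge2\|e\|_2$. $\square$

**Reduced iterations** If iteration $k$ is reduced, then
$$V_k(\bar x_{k+1},\bar z_{k+1})\ge\beta_k/144^2.\tag{19}$$

*Proof.* Give pairs $v=(h,w)$ the norm $\|v\|^2=h^THh+\|w\|_2^2/\beta_k$ and the corresponding inner product. Define
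$$F_\tau(v)=\big((1+\mu\tau)h+\tau H^{-1}(g+A^Tw),\ \ w-\beta_k\tau(r+Ah)\big)=v+\tau(Jv+v^0),$$
where $J(h,w)=(\mu h+H^{-1}A^Tw,\,-\beta_kAh)$ and $v^0=(H^{-1}g,\,-\beta_kr)$.

We have $\langle v,Jv\rangle=\mu h^THh\ge0$, so $\|(I+\tau J)^{-1}\|\le1$. Hence $F_\tau$ has a unique zero $v_\tau$, and $\|v-v_\tau\|\le\|F_\tau(v)\|$ for all $v$. Moreover, $v_{2\tau}=v_\tau+(I+2\tau J)^{-1}v_\tau$, so $\|v_{2\tau}\|\le2\|v_\tau\|$.

Let $\tau=\tau_k$. The rejected Krylov prediction $v'$ for the step size $2\tau$ satisfies $\|v'\|>1/8$ and $\|F_{2\tau}(v')\|\le\|v'\|/2$. Thus $\|v_{2\tau}\|>1/16$ and $\|v_\tau\|>1/32$.

Now let $v=(h,w)$ be the accepted prediction, $\rho=\|h\|_{x_k}$, and $D=V_k(\bar x_{k+1},\bar z_{k+1})/\beta_k$. If $\rho>1/8$, then (5) gives $D\ge1/144$. Otherwise, (5) and (6) give
$$\tfrac49\|v\|^2\le D\le\|v\|^2.$$
In this case $\|F_\tau(v)\|\le2\|v\|$. For a Krylov prediction this is immediate from (15). For an explicit prediction, (13) and (6) bound the norm of the first component of $F_\tau(v)$ by $2\rho^2/(1-\rho)\le\|v\|$. The second component is $\bar z_{k+1}-z_{k+1}$, and by (14) it contributes at most $\sqrt D\le\|v\|$.

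It follows that $1/32<\|v_\tau\|\le3\|v\|$. Therefore $D\ge(4/9)/96^2=1/144^2$. $\square$

#### 3.3.2 Analysis of one iteration

**Relative error** Every accepted prediction satisfies
$$V_{k+1}(\bar x_{k+1},\bar z_{k+1})\le\tfrac12V_k(\bar x_{k+1},\bar z_{k+1}).\tag{20}$$

*Proof.* For the explicit prediction, this is (14). For the Krylov prediction, $\bar z-z_{k+1}=e$, so the dual terms satisfy the required inequality by (15).

For the primal terms, put $s=\nabla\phi(x_k)$ and $\rho=\|h\|_{x_k}\le1/8$. Comparing (13) and (15) shows that $\nabla\phi(x_{k+1})=s+Hh$. If $d^*$ is the Bregman distance of $\phi^*$, then
$$\begin{aligned}d(\bar x,x_{k+1})&=\phi(x_k+h)+\phi^*(s+Hh)-(s+Hh)^T(x_k+h)\\&=d(x_k+h,x_k)+d^*(s+Hh,s)-\rho^2.\end{aligned}$$
The local norm of $Hh$ for $\phi^*$ at $s$ equals $\rho$. Applying (6) to $\phi$ and $\phi^*$ gives
$$d(\bar x,x_{k+1})\le\frac{2\rho^3}{3(1-\rho)}\le\frac{2\rho^2}{21}.$$
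By (5), $(1+\theta)d(\bar x,x_{k+1})\le4\rho^2/21\le2\rho^2/9\le d(\bar x,x_k)/2$. $\square$

**Duality gap** For all $x\in Q$ and all $z$,
$$\sigma_k\big(L(\bar x_{k+1},z)-L(x,\bar z_{k+1})\big)\le V_k(x,z)-V_{k+1}(x,z)-\tfrac12V_k(\bar x_{k+1},\bar z_{k+1}).\tag{21}$$

*Proof.* We omit the subscripts of the prediction. By (13), the function
$$\sigma_kL(x,\bar z)+\beta_kd(x,x_k)-\beta_{k+1}d(x,x_{k+1})$$
has zero gradient in $x$, so it takes the same value at $x$ and at $\bar x$. By (12), the function
$$\sigma_kL(\bar x,z)-\tfrac12\|z-z_k\|_2^2+\tfrac12\|z-z_{k+1}\|_2^2$$
takes the same value at $z$ and at $\bar z$. Together these equalities give
$$\sigma_k\big(L(\bar x,z)-L(x,\bar z)\big)=V_k(x,z)-V_{k+1}(x,z)+V_{k+1}(\bar x,\bar z)-V_k(\bar x,\bar z).$$
Now apply (20). $\square$

**Monotonicity properties** Let $\beta^\star=2\cdot144^2\,V^\star$. Then
$$V_k(x^\star,z^\star)\le V^\star,\qquad\sum_{k\ge0}V_k(\bar x_{k+1},\bar z_{k+1})\le2V^\star,\qquad\sum_{k\text{ reduced}}\beta_k\le\beta^\star.\tag{22}$$
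Moreover,
$$\theta_k=1\quad\text{whenever }\beta_k\ge4\beta^\star.\tag{23}$$

*Proof.* The left-hand side of (21) is nonnegative at $(x^\star,z^\star)$. Summation gives the first two inequalities in (22), and (19) gives the third.

Let $j$ be the first index with $\beta_j>\beta^\star$. No iteration $k\ge j$ is reduced. If $j=0$, then $\theta_k=1$ for all $k$. Otherwise $\beta_j\le2\beta^\star$. If $k\ge j$ and $\theta_k<1$, then $\theta_i=2^{i-k}\theta_k$ for $j\le i\le k$, so $\sum_{j\le i<k}\theta_i<1/2$. Hence $\beta_k\le\exp(1/2)\beta_j<4\beta^\star$. $\square$

#### 3.3.3 Operation count

The cost (18) is a concave function of the step size, up to rounding. A given increase of $\beta_k$ is therefore cheaper when it is made in a few long steps, and (22) limits how often the steps are shortened. The next result makes this quantitative.

**Total cost** Let $T_k$ be the number of operations in iterations $0,\ldots,k-1$. There is an absolute constant $\kappa_0$ such that
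$$T_k\le\kappa_0\Big(\ell_0+\min\big\{1+B_k^{1/2},\ (M\log M)^{2/3}+B_k^a\big\}\Big).\tag{24}$$

*Proof.* By (18), a trial value $\theta$ in iteration $i$ costs $O(1+(B_i\theta^2)^a)$ operations. Rejected values satisfy $B_i\theta^2>1/2$, so their costs are bounded by a geometric series. Iteration $i$ therefore costs $O(1+(B_i\hat\theta_i^2)^a)$, where $\hat\theta_i$ is the first trial value. For $i\ge1$ we have $B_i\hat\theta_i^2\le8B_{i-1}\theta_{i-1}^2$. Thus
$$T_k\lesssim B_0^a+\sum_{i<k}\big(1+(B_i\theta_i^2)^a\big).$$
The first term is at most $B_k^a\le1+B_k^{1/2}$.

Group the iterations in the finite sets $I_l=\{i\mid2^l\le B_i<2^{l+1}\}$, $l\in\mathbf Z$. Only groups with $2^l\le B_k$ contribute to $T_k$. Since $B_{i+1}=(1+\theta_i)B_i$, the sum of $\theta_i$ over all but the last index of a group is less than one. Hence $\sum_{i\in I_l}\theta_i\le2$.

In the groups with $l\le-4$, (17) gives $\theta_i=1$. Their total contribution is $O(1+\ell_0)$.

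For $l\ge-3$ and $i\in I_l$, (17) gives $\theta_i\ge2^{-(l+4)/2}$, so $B_i\theta_i^2\ge1/16$. The contribution of $I_l$ is therefore $O(W_l)$, where $W_l=2^{la}\sum_{i\in I_l}\theta_i^{2a}$. Let $n_l$ be the number of reduced iterations in $I_l$. We claim that
$$W_l\lesssim2^{l/2},\qquad W_l\lesssim2^{la}+2^{la}n_l^{1-2a}.\tag{25}$$

The first bound follows by summing $\theta_i^{2a}\le2^{(l+4)(1/2-a)}\theta_i$. For the second, split $I_l$ into at most $n_l+1$ blocks of consecutive indices, starting a new block at each reduced iteration. Within a block $\theta_i$ doubles at every step, because only the last index of a group can have $\theta_i=1$. The sum of $\theta_i^{2a}$ over a block is thus at most four times its last term. The last values $\theta_i$ of the blocks add up to at most two, so Hölder's inequality gives $\sum_{i\in I_l}\theta_i^{2a}\lesssim(n_l+1)^{1-2a}$. This proves (25).

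Summing the first bound in (25) over all groups gives the first alternative in (24).

For the second alternative, use the first bound only for the groups with $2^l\le M^{4/3}$. These contribute $O(M^{2/3})$. For the remaining groups use the second bound. The terms $2^{la}$ add up to $O(B_k^a)$. By (22),
$$\sum_l2^ln_l\le\beta^\star\Lambda^2/\mu^2\lesssim M^2.$$
In particular, only $O(\log M)$ of the remaining groups have $n_l>0$. Since $a\le1/3$, Hölder's inequality gives
$$\begin{aligned}\sum_{2^l>M^{4/3}}2^{la}n_l^{1-2a}&=\sum_{2^l>M^{4/3}}2^{-l(1-3a)}(2^ln_l)^{1-2a}\\&\lesssim M^{-4(1-3a)/3}M^{2(1-2a)}(\log M)^{2a}\\&=M^{2/3}(\log M)^{2a}.\end{aligned}$$
This is $O((M\log M)^{2/3})$, because $M\ge2$. $\square$

#### 3.3.4 Rate of convergence

**Main result** Under the assumptions stated after (10), there are absolute constants $\kappa_1,\kappa_2$ with the following property. Let $k$ be the number of iterations completed within the first $T$ operations. If
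$$T\ge\kappa_1\big(\ell_0+B_0^{1/3}+(M\log M)^{2/3}\big),\tag{26}$$
then $k\ge1$ and
$$\mathrm{err}_\gamma(\bar x_k)\le\frac{\kappa_2\Lambda^2\Gamma}{\mu T^{2+q}},\qquad d(x^\star,x_k)\le\frac{\kappa_2\Lambda^2V^\star}{\mu^2T^{2+q}}.\tag{27}$$
In addition, if $T\ge\kappa_1(1+\ell_0+B_0^{1/2})$, whether or not (26) holds, then $k\ge1$ and
$$\mathrm{err}_\gamma(x_k^{\rm avg})\le\frac{\kappa_2\Lambda^2\Gamma}{\mu T^2},\qquad\text{where }x_k^{\rm avg}=\frac{\sum_{i<k}\sigma_i\bar x_{i+1}}{\sum_{i<k}\sigma_i}.\tag{28}$$

*Proof.* For $\|z\|_2\le\gamma$ and all $i$, (22) gives
$$V_i(x^\star,z)\le2V_i(x^\star,z^\star)+\|z-z^\star\|_2^2\le\Gamma.$$
We use (21) with $x=x^\star$, first for a single iteration and then summed over $k$ iterations. By (11), convexity, and $\mu\sigma_i=\beta_{i+1}-\beta_i$, we obtain for $k\ge1$
$$\mathrm{err}_\gamma(\bar x_k)\le\frac\Gamma{\sigma_{k-1}},\qquad\mathrm{err}_\gamma(x_k^{\rm avg})\le\frac{\mu\Gamma}{\beta_k-\beta_0}.\tag{29}$$

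Assume (26) with $\kappa_1\ge4\kappa_0$. Since $T<T_{k+1}$, (24) gives $B_{k+1}^a\ge T/(2\kappa_0)\ge1$. As $a\le1/3$, it follows that
$$B_{k+1}\ge\Big(\frac T{2\kappa_0}\Big)^{2+q}\ge\Big(\frac{\kappa_1}{2\kappa_0}\Big)^3\max\{B_0,(M\log M)^2\}.$$
For a sufficiently large absolute constant $\kappa_1$, this implies $\beta_{k+1}>2\beta_0$ and $\beta_{k+1}\ge16\beta^\star$. Hence $k\ge1$ and $\beta_{k-1}\ge\beta_{k+1}/4\ge4\beta^\star$. By (23), $\theta_{k-1}=1$, so
$$\sigma_{k-1}=\frac{\beta_{k-1}}\mu\ge\frac{\mu B_{k+1}}{4\Lambda^2}.$$
Now (27) follows from (29) and from $d(x^\star,x_k)\le V^\star/\beta_k\le2V^\star/\beta_{k+1}$.

Under the hypothesis of (28), the other alternative in (24) gives $B_{k+1}\ge(T/(2\kappa_0))^2\ge4B_0$. Therefore $\beta_k\ge2\beta_0$ and $\beta_k-\beta_0\ge\beta_{k+1}/4$. Substitution in (29) proves (28). $\square$

Only the first $O(\ell_0+(M\log M)^{2/3})$ operations are needed to reach the range in (23). From then on, each iteration uses at most two proximal evaluations and halves the first bound in (29). The number of further proximal evaluations thus grows only logarithmically in $1/\epsilon$.

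**Initialization** Suppose $\|z^\star\|_2\le R$ with $R>0$. Take $z_0=0$, $x_0=\operatorname{argmin}f$, and $\beta_0\le\mu^2/\Lambda^2$. Then $V^\star\le3R^2/2$, and $\Gamma\le12R^2$ for $\gamma=2R$. With $M_R=2+\Lambda R/\mu$, the method reaches $\mathrm{err}_{2R}(\bar x_k)\le\epsilon$ within
$$O\left(\ell_0+(M_R\log M_R)^{2/3}+\Big(\frac{\Lambda^2R^2}{\mu\epsilon}\Big)^{1/(2+q)}\right)\tag{30}$$
operations.

*Proof.* The optimality conditions give $\mu(\nabla\phi(x_0)-\nabla\phi(x^\star))=A^Tz^\star$. Put $\delta=d(x^\star,x_0)+d(x_0,x^\star)$. Applying (9) in both directions, we get
$$\mu\delta=(z^\star)^TA(x_0-x^\star)\le R\Lambda\sqrt\delta.$$
Hence $\beta_0d(x^\star,x_0)\le\beta_0\delta\le R^2$. The remaining claims follow from (26) and (27). $\square$

Computing $x_0$ is a problem of the same form as a proximal evaluation. The choice $\beta_0=\mu^2/\Lambda^2$ makes $\ell_0=0$, and with Section 2.3 it gives (4) and its $O(1/T^4)$ variant. Choosing $\beta_0$ from a crude upper bound on $\Lambda$ costs only the additive logarithmic term $\ell_0$.

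#### 3.3.5 Convergence of the iterates

The sequence $x_k$ converges to $x^\star$, and $z_k$ converges to the Euclidean projection $\hat z$ of $z_0$ on the set of optimal multipliers.

*Proof.* Since $\beta_k\to\infty$, (22) gives $d(x^\star,x_k)\to0$. By (5), $\rho_k=\|x^\star-x_k\|_{x_k}\to0$. For large $k$ we then have $\|x_k-x^\star\|_{x^\star}\le\rho_k/(1-\rho_k)$, so $x_k\to x^\star$.

By (22), $\bar z_{k+1}-z_k\to0$, and by (23), $\theta_k=1$ for large $k$. Taking limits in (13) shows that $A^T(z_k-\hat z)\to0$. The optimal multipliers form the affine set $z^\star+\ker A^T$, so $\hat z-z_0$ is in the range of $A$. So is every increment $z_{k+1}-z_k=\sigma_kA(\bar x_{k+1}-x^\star)$. Since $A^T$ is injective on this range, $z_k\to\hat z$. $\square$

## 4 Lower complexity bound

We consider deterministic methods that know $E$, $C$, $N$, $b$, $\mu$, $\Lambda$, and $R$, and learn about $\mathcal A$ through queries. A query $(Y,z)$ returns $\mathcal A(Y)$ and $\mathcal A^*(z)$. All other computation is free, including eigenvalue decompositions and derivatives of $\phi$ of any order. The method of Section 3 uses at most one query per operation.

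The proof embeds a difference operator in a centering problem with a star pattern. The operator is hidden by the adaptive choice of orthonormal vectors that is standard in such bounds [17, 19].

**Lower bound** Let $\mu,\Lambda,R>0$ and $1\le q\le2$, and let $T$ be a nonnegative integer with $8(T+1)^2\ge\Lambda R/\mu$. For every deterministic method that makes at most $T$ queries, there is a strictly feasible problem (1) with the following properties. The matrices have order $2T+3$, the sparsity graph is a star, and $N=I$. Condition (8) holds, $\|\mathcal A\|\le\Lambda$, and some optimal multiplier has norm at most $R$. The output $X$ of the method satisfies
$$\mathrm{err}_{2R}(X)\ge\frac{\Lambda^2R^2}{32\,\mu\,(T+1)^{2+q}},\tag{31}$$
where the error is taken to be infinite if $X\notin Q$.

*Proof.* Put $\nu=T+1$, $m=2\nu$, and $\eta=\Lambda\nu^{(1-q)/2}\le\Lambda$. Index rows and columns by $0,\ldots,m$, and let vertex $0$ be the center of the star. Write $u(X)=(X_{10},\ldots,X_{m0})$.

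For orthonormal systems $p_1,\ldots,p_\nu$ and $y_1,\ldots,y_\nu$ in $\mathbf R^m$, with $y_1$ fixed in advance, define
$$\mathcal A(X)=Fu(X),\qquad F=\eta\sum_{j=1}^\nu(y_j-y_{j+1})p_j^T,\qquad y_{\nu+1}=0.$$
The only nonzero entries of $\mathcal A^*(z)$ are the off-diagonal entries of row and column $0$, and these are given by $F^Tz/2$. Hence $\|\mathcal A\|=\|F\|_2/2\le\eta$. By Section 2.3, $\lambda_j(G)\le\eta^2/j\le\Lambda^2j^{-q}$ for $j\le\nu$. The other eigenvalues vanish, so (8) holds.

We next prescribe the solution. Let
$$\alpha=\frac{\eta R}{4m\mu\nu^{3/2}},\qquad v=\alpha\sum_{j=1}^\nu p_j,\qquad\xi=\frac1{2(1+\|v\|_2^2)}.$$
Then $\|v\|_2=\eta R/(8\mu\nu^2)\le1$, so $\xi\ge1/4$. The positive definite matrices
$$S=\begin{bmatrix}\xi^{-1}+2m\|v\|_2^2&-2mv^T\\-2mv&2mI\end{bmatrix},\qquad Z=\begin{bmatrix}\xi&\xi v^T\\\xi v&(2m)^{-1}I+\xi vv^T\end{bmatrix}$$
are inverses of each other. The matrix $S$ has the star pattern, and $\mathbf{tr}\,Z=1$. Set
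$$X^\star=\Pi_E(Z),\qquad z^\star=-\frac{4m\mu\alpha}\eta\sum_{j=1}^\nu(\nu+1-j)y_j,$$
$$b=\xi\alpha\eta\,y_1,\qquad C=\mu(S_{00}-2m)e_0e_0^T.$$
We have $\mathcal A(X^\star)=\xi Fv=b$ and $F^Tz^\star=-4m\mu v$. Therefore
$$C+\mathcal A^*(z^\star)+2m\mu I=\mu S=-\mu\nabla\phi(X^\star).$$
These are the optimality conditions of (1). Also, $\|z^\star\|_2\le4m\mu\alpha\nu^{3/2}/\eta=R$. The data $b$ and $C$ do not depend on $p_1,\ldots,p_\nu$ or on $y_2,\ldots,y_\nu$.

We now choose those vectors. We may assume that the method makes exactly $T$ queries $(Y_t,z_t)$, and we put $u_t=u(Y_t)$. On receiving query $t$, choose unit vectors
$$p_t\perp p_1,\ldots,p_{t-1},u_1,\ldots,u_t,\qquad y_{t+1}\perp y_1,\ldots,y_t,z_1,\ldots,z_t.$$
For every later choice that follows this rule,
$$Fu_t=\eta\sum_{j<t}(y_j-y_{j+1})p_j^Tu_t,\qquad F^Tz_t=\eta\sum_{j\le t}p_j(y_j-y_{j+1})^Tz_t.$$
The query can therefore be answered using only vectors already chosen. When the method returns $X$, choose $p_\nu$ orthogonal to $p_1,\ldots,p_T$, to $u_1,\ldots,u_T$, and to $u(X)$. Each choice imposes at most $2T+1<m$ conditions, so it is possible.

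Since $p_\nu^Tu(X)=0$, the vector $\mathcal A(X)$ is orthogonal to $\sum_{j=1}^\nu y_j$. Hence
$$\|\mathcal A(X)-b\|_2\ge\frac{\xi\alpha\eta}{\sqrt\nu}\ge\frac{\eta^2R}{32\mu\nu^3}=\frac{\Lambda^2R}{32\mu\nu^{2+q}}.$$
Inequality (11) with $\gamma=2R$ now gives (31). $\square$

The exponent in the error bound (27) is thus optimal under condition (8), for every $q\in[1,2]$. For $q=1$, $\epsilon\le\mu$, and sufficiently large $\Lambda R/\mu$, we can apply (31) with $T+1$ equal to the largest integer below $(\Lambda^2R^2/(32\mu\epsilon))^{1/3}$. Comparing the result with (30), for $\ell_0=0$, proves the complexity statements in the introduction.

## 5 Conclusions

For the centering problem, the $O(1/k)$ ergodic bound of [11] can be replaced by an $O(1/T^3)$ bound at the last predicted point, valid after the initial phase (26). The proof uses two properties of the barrier. The trace normalization makes the eigenvalues of the Schur complement decay, which keeps long Krylov predictions inexpensive. Self-concordance limits how often the line search must shorten them. The resulting rate is optimal among dimension-free rates for deterministic methods with operator access to the constraints.

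We do not know whether the logarithmic factor in (26) is necessary, or whether the cubic rate can be attained during the initial phase with the same operations. The estimate (18) assumes exact arithmetic, and a floating-point implementation may need reorthogonalization. We have not tested the method numerically. An implementation could build on the chordal matrix algorithms of [1, 9] and the Krylov methods described in [8].
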